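# The Ye–Pardalos Condition Number Has Complexity Exponent 2/3, Assuming SETH and Subexponential Cryptography

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ye and Pardalos attached a condition number $\gamma$ to the linear complementarity problem (LCP) and showed that potential reduction solves the problem with work proportional to $1/\gamma$, up to polynomial factors. For potential parameters $2n\le\rho\le n^2$, we lower the exponent of $1/\gamma$ in the operation count from $1$ to $2/3$. Our main result is that no algorithm has a smaller exponent in its running time, even on LCPs with a unique solution. This assumes the randomized strong exponential time hypothesis (SETH), and the existence of subexponentially secure indistinguishability obfuscation and injective pseudorandom generators. The underlying reduction is unconditional.

## INTRODUCTION

Given an integer $n\times n$ matrix $M$ and an integer vector $q$, of total size $L$, the LCP asks for a point of

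$$\Omega=\{(x,y): y=Mx+q,\ x\ge0,\ y\ge0\}$$

with $x^Ty=0$. We assume that the set $\Omega^+$ of strictly positive points of $\Omega$ is nonempty.

Ye and Pardalos [18] defined a condition number $\gamma=\gamma(M,q)$, the least squared slope of a potential function with parameter $\rho$. For $\rho=\Theta(n)$, they proved that the algorithm of Kojima, Megiddo, and Ye [13] takes $O(n^2L/\gamma)$ iterations. They suggested that this number, rather than convexity, governs the passage from easy LCPs to hard ones. Their theorem, however, is an upper bound for one algorithm. It leaves open how hard an LCP with a given $\gamma$ really is.

There are reasons to expect a square root. For sufficient matrices, Ma, Végh, and Vladu [16] recently reduced the dependence on the handicap from linear to square root. In addition, the potential function is analytic, and methods of high order find points of slope $\epsilon$ with nearly $1/\epsilon$ evaluations [4], provided that their subproblems are not charged for. This corresponds to $\gamma^{-1/2}$. When all computation is charged for, Hinder [10] obtained $\epsilon^{-4/3}$ for smooth unconstrained functions.

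On the side of hardness, Hubáček and Yogev [11] proved cryptographic lower bounds for continuous local search. Fearnley, Goldberg, Hollender, and Savani [7] showed that finding a KKT point of a quadratic program is CLS-complete, which is evidence against a logarithmic version of Ye's approximation scheme [17]. Ghosh, Goldberg, and Hollender [8] proved hardness for bimatrix games with a unique equilibrium. These results give no bound in terms of $\gamma$, because $\gamma>0$ excludes every stationary point of the potential, saddle points included.

In this paper we determine the exponent for $2n\le\rho\le n^2$. Section 1 adapts Hinder's idea and solves the LCP in $O(L(\rho^2/\gamma)^{2/3})$ iterations (Theorem 1). Sections 2–4 contain the main construction. For any fixed $\eta>0$, it turns a verifiable computation of $T$ steps into an LCP with $1/\gamma\le T^{3/2+\eta}$, up to a polynomial factor. The LCP has size polynomial in the description of the computation, and its only solution reveals the outcome (Theorem 2). Section 5 deduces, from randomized SETH and the cryptographic assumptions above, that no algorithm has an exponent below $2/3$ (Theorem 3).

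## 1. THE CONDITION NUMBER AND A FASTER POTENTIAL REDUCTION ALGORITHM

Throughout, $2n\le\rho\le n^2$, and $A=B\pm\zeta$ means $|A-B|\le\zeta$. On $\Omega^+$ put

$$\Delta=x^Ty,\qquad \mu=\Delta/\rho,\qquad g_i=x_iy_i/\mu-1,\qquad \phi=\rho\ln\Delta-\sum_i\ln(x_iy_i).$$

Thus $\sum_i g_i=\rho-n$. With $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$, the local norm of a direction $d$ is $\|d\|_x=\|(X^{-1}d,Y^{-1}Md)\|$. Let $p$ be the orthogonal projection of $(g,g)$ onto $\{(X^{-1}d,Y^{-1}Md):d\in R^n\}$. Then $\|p\|$ is the dual local norm of the gradient of $\phi$. The condition number of [18] is

$$\gamma=\inf\{\|p\|^2:(x,y)\in\Omega^+,\ \Delta\ge2^{-L},\ \phi\le C\rho L\}. \tag{1}$$

We take $L$ and the constant $C$ large enough for two standard facts [14, 18]. A point of $\Omega^+$ with $\phi\le C\rho L/2$ can be found in polynomial time. A point of $\Omega$ with $\Delta\le4\cdot2^{-L}$ can be rounded to a solution in polynomial time.

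At the current point choose a matrix $J$ with $\frac12\|v\|\le\|Jv\|_x\le\|v\|$ for all $v$. Let $f(v)$ be the change in $\phi$ when $x$ moves to $x+Jv$. For $\|v\|\le\frac12$, every coordinate is multiplied by a factor in $[\frac12,\frac32]$, and $\Delta$ is multiplied by a convex combination of products of two such factors. Hence the third and fourth derivatives of $f$ have norm at most $A=A_0\rho$ on this ball, where $A_0$ is an absolute constant. Also, $\|p\|\le3\|\nabla f(v)\|$ at the new point. We may assume $C\ge2A_0$.

Let $P$ be the cubic Taylor polynomial of $f$ at $0$.

**PROPOSITION 1.** *Let $\Delta\ge4\cdot2^{-L}$, $\phi\le C\rho L/2$, $0<r\le\frac14$, and $51Ar^3<\sqrt\gamma$. With a number of operations polynomial in $n$ and $\log(1/r)$, one can find $v$ with $\|v\|\le2r$ and $P(v)\le-\frac{11}6Ar^4$.*

*Proof.* Put $\alpha=4Ar^2$. If $\nabla^2P(0)$ has an eigenvalue at most $-\alpha$, let $\bar v=0$. Otherwise let $\bar v$ minimize $P(v)+2\alpha\|v\|^2$ over

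$$\mathcal C=\{v:\|v\|\le r,\ \nabla^2P(v)\succeq-2\alpha I\}.$$

The Hessian of a cubic is affine, so $\mathcal C$ is convex (compare [2]). It contains the ball of radius $4r^2$, and the objective is strongly convex on it with modulus $2\alpha$. The ellipsoid method [9] therefore approximates $\bar v$ at a cost polynomial in the number of digits required. In both cases $P(\bar v)\le-2\alpha\|\bar v\|^2$.

Suppose that we are in the second case and $\bar v$ is interior to $\mathcal C$. Then $\|\nabla f(\bar v)\|\le4\alpha r+Ar^3\le17Ar^3$. The corresponding point belongs to the set in (1), so $\sqrt\gamma\le51Ar^3$, contrary to assumption.

If $\|\bar v\|=r$, then $P(\bar v)\le-2\alpha r^2$. In all remaining cases, $\nabla^2P(\bar v)$ has a unit eigenvector $e$ with eigenvalue at most $-\alpha$. Since $P$ is cubic, the mean of $P(\bar v+re)$ and $P(\bar v-re)$ is at most $-\alpha r^2/2$.

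Thus one of three candidates has $P\le-2Ar^4$. Approximations with polynomially many digits give the claim. ∎

**THEOREM 1.** *An LCP with $\gamma>0$ can be solved, without knowledge of $\gamma$, in $O(L(\rho^2/\gamma)^{2/3})$ iterations. Each uses a number of arithmetic operations polynomial in $n$ and $\log(2+1/\gamma)$. If the coordinates of the points in (1) are at most $2^{\mathrm{poly}(L)}$, each iteration takes time polynomial in $L$ and $\log(2+1/\gamma)$ in the bit model.*

*Proof.* Start with $r=\frac14$ and run the procedure of Proposition 1. If it finds a suitable $v$, take that step; otherwise halve $r$. Stop and round when $\Delta\le4\cdot2^{-L}$.

A step lowers $\phi$ by at least $\frac{11}6Ar^4-A(2r)^4/24=\frac76Ar^4$. By Proposition 1 and $\gamma\le2\rho^2$, we always have $r=\Omega((\sqrt\gamma/\rho)^{1/3})$. The total decrease of $\phi$ is $O(\rho L)$, which gives the iteration count.

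Each product $x_iy_i$ is at least $2^{-O(\rho L)}$ on the set in (1); see the proof of Proposition 4 in [18]. Under the boundedness hypothesis, all coordinates are therefore at least $2^{-\mathrm{poly}(L)}$. Rounding each iterate to polynomially many bits then costs less than $Ar^4/6$ in potential. ∎

## 2. A WEIGHTED QUADRATIC PROGRAM FOR A VERIFIABLE LINE

A *verifiable line* [1, 5] consists of an integer $T$ written in binary, a bit string $v_0$, and two Boolean circuits $\mathsf S$ and $\mathsf V$. Put $v_{t+1}=\mathsf S(t,v_t)$. It is promised that, for $0\le t<T$, we have $\mathsf V(t,v)=1$ exactly when $v=v_t$. The task is to find $v_T$.

Fix an integer $b\ge1$, put $B=2^b$, and suppose that $T=B^k$ with $k\ge1$. In Sections 2–4, "poly" denotes a polynomial in the size of the description of the line. It may depend on $b$.

The following construction stores checkpoints at $k$ scales, in the spirit of Bennett [3]. The use of decreasing weights to protect some variables from others goes back to Krentel [15]; see also [7].

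**PROPOSITION 2.** *In polynomial time one can compute a number $\kappa\in[1/\mathrm{poly},1/100]$, a set $I\subset\{1,\dots,d\}$, a CNF formula in variables indexed by $I$, and a function on $R^d$,*

$$F(u)=\sum_\ell\beta_\ell\omega_\ell u_\ell+\frac12\sum_i\beta_i'\omega_i'\,l_i(u)^2,\qquad \sum_\ell|\beta_\ell|+\sum_i|\beta'_i|\le1,$$

*with the following properties.*

*(a) Each $\omega_\ell$ is a power of $1/16$ between $T^{-1-7/b}/\mathrm{poly}$ and $1$, and $\omega_\ell=1$ for $\ell\in I$. Each $l_i$ is $(u_\ell+u_j)/2$ or $(u_\ell-u_j)/2$ for some $\ell,j$, and $\omega_i'=\min(\omega_\ell,\omega_j)$.*

*(b) The formula has exactly one satisfying assignment $z^*$, and $v_T$ can be read from it. We put $\sigma_\ell=2z_\ell^*-1$.*

*(c) Let $u\in[-1,1]^d$, and suppose that $\partial_\ell F(u)(u_\ell-u')\le20\kappa\omega_\ell$ for all $\ell\notin I$ and all $u'\in[-1,1]$. Then $\sigma_\ell\partial_\ell F(u)\le-20\kappa$ for all $\ell\in I$.*

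*Proof.* **Labels.** Form a circuit with $m$ wires over the alphabet $\{0,\dots,B-1\}$. Its inputs are the $k$ digits of $t$, digit $1$ being the least significant, and the bits of $v$. Every other wire is a function of two earlier wires. The first $m_0$ wires include the inputs and end with $\mathsf V(t,v)$. The remaining wires compute $(t+1\bmod T,\ \mathsf S(t,v))$ and repeat the first $m_0$ wires on that input.

Each wire has a *block* of *labels*. For an input wire these are its possible values. For any other wire they are the pairs of values of its arguments. Delete the labels that give wire $m_0$ a value other than $1$. Two distinct labels *conflict* if they share a block or disagree about the value of a wire.

Let $Z_t$ be the labeling produced by $(t,v_t)$. For $m'\ge m_0$, the conflict-free choices of one label from each of the first $m'$ blocks are exactly the prefixes of $Z_0,\dots,Z_{T-1}$.

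**Units.** A *unit* is a private copy of some of the blocks.

* Level $0$ has units $(0,i)$ for $0\le i\le m-m_0$. Unit $(0,i)$ has the first $m_0+i$ blocks.
* Level $j$, for $1\le j\le k$, has units $(j,i)$ for $0\le i<B$. Each has all $m$ blocks. By deleting labels, we fix its digit $j$ to $i$ and its lower digits to $B-1$.

Each unit has a variable $\pi_a$ for every label $a$, a variable $s$, and a *flag* $h$, all in $[0,1]$. Call $(\pi,s)$ *balanced* if every block of $\pi$ sums to $s$. Let $Q(\pi)$ be the sum of $\pi_a\pi_{a'}$ over ordered conflicting pairs.

For Boolean flags, let $d_j$ be the least $i$ with $h_{j,i}=0$, or $B-1$ if there is none. The affine function

$$c_{j,i}=\sum_{i'<i}(1-h_{j,i'})+[i<B-1]\,h_{j,i}$$

is then $0$ if $d_j=i$, and at least $1$ otherwise. In a unit of level below $j$, give the label "digit $j$ equals $i$" the cost $c_a=c_{j,i}$. All other labels have cost $0$. Given Boolean flags at the higher levels, a unit has exactly one conflict-free labeling of cost $0$. We call it the unit's *target*.

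**Rules.** A *rule* of a unit has some premises and concludes one label of that unit.

* For $(j,i)$ with $j\ge1$, the rules copy the labels of the last unit of level $j-1$.
* For $(0,i)$ with $i\ge1$, they copy the labels of $(0,i-1)$ and compute the one new label.
* For $(0,0)$, under the premises $d_1=\dots=d_k=0$, they conclude the labels of $Z_0$. Under the premises $d_1=\dots=d_{j-1}=0$ and $d_j=i>0$, they read the labels for the next time step from $(j,i-1)$.

Each label to be produced is determined by at most two blocks of the unit being read. We include one rule for each choice of labels in those blocks, with the chosen labels as premises. A rule whose conclusion has been deleted is omitted.

A label premise $a'$ costs $1-\pi_{a'}$, and a premise $d_j=i$ costs $c_{j,i}$. The cost of a rule is the sum over its premises. Each rule has a variable $f\in[0,1]$.

**The objective.** Put $W_0=1$ and $W_j=m(128B)^j$ for $j\ge1$. A unit $U$ of level $j$, its variables, and its rule variables have weight $W_U=W_j$. The units below level $j$ have total weight at most $W_j/100$. Define

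$$F_0=\sum_UW_U\big[64Q(\pi)-s^2+h(1-2s)+16c^T\pi\big]+\sum_U\frac{W_U}R\Big[-s+\sum_{\text{rules of }U}f\,\big(64\,\mathrm{cost}-32+8(s-\pi_a)\big)\Big],$$

where $a$ is the conclusion of the rule.

A rule involving a unit of level $j$ belongs to a level at most $j+1$. We can therefore fix $R\le\mathrm{poly}$ so that the gradient of the second sum with respect to the variables $(\pi,s,h)$ of any unit $U$ has 1-norm at most $W_U/100$. Also, the coefficient of each monomial is at most poly times the weight of each variable in it. Let

$$F_1=F_0+\Gamma\sum_UW_U\sum_{\text{blocks}}\Big(\sum_{a\in\text{block}}\pi_a-s\Big)^2.$$

*Claim. For a sufficiently large $\Gamma\le\mathrm{poly}$ the following holds. Suppose that moving any one variable within $[0,1]$ lowers the linearization of $F_1$ by at most $1/\Gamma$ times the weight of that variable. Then unit $(k,B-1)$ has $\|\pi-z^*\|_\infty\le\frac14$, where $z^*$ is the indicator vector of $Z_{T-1}$.*

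Add the assumed inequalities over the variables $(\pi,s)$ of one unit, moving toward any balanced point. The new penalty contributes twice its value. Hence each block sum is within $\mathrm{poly}/\sqrt\Gamma$ of $s$, and the summed inequality remains true for $F_0$.

Now move every unit to a nearby balanced point. For each unit $U$, with $E=F_0/W_U$, we obtain

$$\nabla E\cdot\big((\pi,s)-(\pi',s')\big)\le\iota\quad\text{for all balanced }(\pi',s'). \tag{2}$$

The analogous inequalities hold for each flag and each rule variable. Here $\iota=\mathrm{poly}/\sqrt\Gamma$, with a polynomial independent of $\Gamma$. So $\iota$ can be made smaller than any prescribed inverse polynomial.

*Step 1: every unit is empty or full.* Call a unit *empty* if $s<\frac14$ and $h\le4\iota$. Call it *full* if $h\ge1-4\iota$ and $\|\pi-z\|_\infty\le5\iota$, where $z$ is the indicator of its target for the rounded flags.

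We use downward induction on the level, so $z$ is defined and $c^Tz\le\mathrm{poly}\cdot\iota$. For $s>0$ write $\pi=s\bar\pi$, and let $\delta$ be the total mass of $\bar\pi$ outside $z$. We need two facts:

$$\delta\ge\tfrac14\ \Longrightarrow\ Q(\bar\pi)\ge\tfrac14\ \text{ or }\ c^T\bar\pi\ge\tfrac12, \tag{3}$$

$$\delta\le\tfrac14\ \Longrightarrow\ \nabla Q(\bar\pi)\cdot(\bar\pi-z)\ge\delta. \tag{4}$$

For (3), the conflicts within blocks show that the mass of $\bar\pi$ outside the heaviest labels of the blocks is at most $Q(\bar\pi)$. If $Q(\bar\pi)<\frac14$, these labels are conflict-free. Since $\delta\ge\frac14$, they differ from $z$. Hence one of them is a wrong digit, with mass above $\frac34$ and cost at least $\frac23$.

For (4), write $Q(\pi)=\pi^TH\pi$ with $H$ a symmetric 0–1 matrix. Then $z^TH(\bar\pi-z)\ge\delta$ and $(\bar\pi-z)^TH(\bar\pi-z)\ge-2\delta^2$. So the left side of (4) is at least $2\delta-4\delta^2$.

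Suppose that $s\ge\frac14$. We apply (2) three times.

* Take $(\pi',s')=0$. The left side is at least $s\,(128sQ(\bar\pi)+16c^T\bar\pi-4.01)$. By (3), this forces $\delta<\frac14$.
* Take $(\pi',s')=(sz,s)$. By (4), the left side is at least $s\delta\,(64s-16c^Tz-0.01)\ge\delta$. So $\delta\le\iota$.
* Take $(\pi',s')=(\bar\pi,1)$. Now $Q(\bar\pi)$ and $c^T\bar\pi$ are at most $\mathrm{poly}\cdot\iota$, so the left side is at least $(1-s)/4$. So $s\ge1-4\iota$.

For every $s$ we have $\partial E/\partial h=1-2s\pm0.17$, which gives the required value of the flag in both cases. This completes the induction. The error bounds are the same at every level.

*Step 2: the rules are evaluated correctly.* Call a label premise true if its unit is full and its label belongs to the target. A rule whose premises are all true costs at most $\mathrm{poly}\cdot\iota$. Any other rule costs at least $\frac34$. Since $0\le8(s-\pi_a)\le8$, the variable $f$ is within $R\iota$ of $1$ in the first case, and of $0$ in the second.

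*Step 3: no unit is empty.* Otherwise take the lexicographically first empty unit $(j,i)$, with target $z$.

If $j\ge1$, then $d_j=i$, and the last unit of level $j-1$ is full with the same target. If $j=0<i$, then $(0,i-1)$ is full and refers to the same time. If the unit is $(0,0)$, then either its time is $0$, or the unit selected by the digit premises is full and refers to the preceding time.

In every case, exactly one rule for each block has true premises, and it concludes the label in $z$. Rules that read the empty unit have a false premise. Hence $\nabla E$ is within $\mathrm{poly}\cdot\iota$ of the gradient of

$$64Q(\pi)-s^2+16c^T\pi+(8e-s)/R,\qquad e=\sum_{a:\,z_a=1}(s-\pi_a)=s\delta,$$

where $c$ is now evaluated at the rounded flags.

If $s=0$, then $e=0$. Otherwise use (2) with $(\pi',s')=0$ when $\delta\ge\frac14$, and with $(sz,s)$ when $\delta<\frac14$. By (3) and (4), both cases give $4e/R\le\mathrm{poly}\cdot\iota$.

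Finally take $(\pi',s')=(\pi+z/2,\ s+\frac12)$. Since $\pi^THz\le me$, the left side of (2) is at least $1/(2R)-64me-\mathrm{poly}\cdot\iota$. For small $\iota$ this is a contradiction, and the claim follows.

**Output variables.** For each label $a$ of unit $(k,B-1)$, add a variable $u_a\in[-1,1]$ of weight $W_k$. These variables form $I$. Add to $F_1$ the term

$$-\frac{W_k}{4\Gamma}\sum_a u_a(2\pi_a-1).$$

It changes the derivatives in $\pi_a$ by at most $W_k/(2\Gamma)$. By the claim, the new function has property (c), relative to the weights $W$, with $1/(8\Gamma)$ in place of $20\kappa$. The CNF formula says that every block of this unit has a chosen label and that no two chosen labels conflict. This gives (b).

It remains to normalize. Map $[0,1]$ affinely onto $[-1,1]$, and let $\omega_\ell$ be the weight divided by $W_k=mT^{1+7/b}$, rounded down to a power of $1/16$. Write each product as a difference of two squares, drop the constant term, and divide the function by $W_k\cdot\mathrm{poly}$. Reduce $\kappa$ by the same polynomial factor. ∎

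## 3. A CLASS OF HARD LCP'S

We describe an LCP by $n$ real variables and $n$ *pairs* of affine forms in them. The first members of the pairs are the $x_i$, and the second members are the $y_i$. The construction has a homogeneous part, which simulates $F$, and an output part, which ties the answer to the solution.

The exponent arises as follows. A variable of weight $\omega$ will change the potential by about $\omega$ over a local distance of about $\omega^{1/4}$. Its slope is then about $\omega^{3/4}$, and $\omega\approx1/T$ gives $\gamma\approx T^{-3/2}$. Linear constraints $|u_\ell|\le1$ would make that distance of order $1$, so we simulate them by repeated squaring.

**Parameters.** Let $D$ be the least positive integer with $2^D(1-\kappa)^{2^{D-1}}\le\kappa/2$. Then $2^D\le\mathrm{poly}$, and $D$ determines the number $n$ of pairs below. Put $c=\kappa/(100n^2)$.

Choose integers $1/a$, $G$, and $K$, in this order. Each is a sufficiently large polynomial in $n$, $1/\kappa$, $2^D$, and its predecessors. Put

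$$a_\ell=a\,\omega_\ell^{1/4},\qquad a_i'=a\,(\omega_i')^{1/4},\qquad a_{\min}=\min_\ell a_\ell,\qquad \zeta=a_{\min}^3/K^2.$$

The number $\varepsilon$ will be either $a^2a_{\min}^4$ or half of it.

**The homogeneous part.** It starts with variables $u_1,\dots,u_d$. A *gate* with input form $\alpha$ consists of a new variable $o$ and the pair $(o-\alpha,\ o+\alpha)$. If $w$ is the product of this pair, then $o=\sqrt{\alpha^2+w}$ on $\Omega$.

For each $\ell$ we build a *chain* of $D$ stages, starting from $v_{\ell,0}=u_\ell$. Stage $j$ has a gate $o$ with input $a_\ell v_{\ell,j-1}$ and a gate $o'$ with input $0$. Its output is the form

$$v_{\ell,j}=2(o-o')/a_\ell^2.$$

For each $i$ we add a gate $o_i$ with input $a_i'l_i(u)$. We also add one gate $r$ with input $0$. Put

$$N=\sum_\ell a_\ell^4(5v_{\ell,D}+\beta_\ell u_\ell)+\sum_i\beta_i'(a_i')^2o_i,\qquad t_\ell=2r+cN+\varepsilon u_\ell,$$

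and add the $d$ pairs $(t_\ell,t_\ell)$.

**The output part.** For each $\ell\in I$, a *switch* consists of variables $z_\ell,s_\ell$ and the pairs

$$(z_\ell,\ s_\ell),\qquad(s_\ell',\ 1-z_\ell),\qquad\text{where }s_\ell'=s_\ell+Gu_\ell.$$

A *min-gate* with arguments $A,A'$ consists of a new variable $m$ and the pair $(K(A-m),\ A'-m)$. On $\Omega$,

$$0\le\min(A,A')-m\le\sqrt{\Delta/K}. \tag{5}$$

Let $m_\ell$ be a min-gate on $z_\ell$ and $1-z_\ell$. For each clause $C$, let $m_C$ be a min-gate on $0$ and $C(z)-\frac12$, where $C(z)$ is the sum of the literals of $C$. Put

$$V=12\Big(\sum_\ell m_\ell-\sum_Cm_C\Big),$$

and let $\tau$ be a min-gate on $1$ and $V$. Finally add variables $\xi,\xi'$ and the pairs $(\xi,\xi')$ and $(t_0,t_0)$, where $t_0=\tau+\xi+\xi'$.

Let $V_0(z)$ be the value of $V$ when exact minima are used. For $z\in[0,1]^I$,

$$V_0(z)=12\|z-z^*\|_1\ \text{ if }\|z-z^*\|_1<\tfrac14,\qquad V_0(z)\ge3\ \text{ otherwise}. \tag{6}$$

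Indeed, in the second case either $z$ is at distance at least $\frac14$ from its rounding, or that rounding violates a clause $C$ and $C(z)<\frac14$.

**PROPOSITION 3.** *For one of the two values of $\varepsilon$, these pairs define an LCP with $\Omega^+\ne\emptyset$. It has exactly one solution, at which $z=z^*$. All coordinates on $\Omega$ are at most $2^{\mathrm{poly}}(1+\Delta)$.*

*Proof.* There are as many pairs as variables. Suppose that the linear parts of all first members vanish. The gates are then linear functions of $u$, so $2r+cN=h^Tu$ for a vector $h$ independent of $\varepsilon$. The equations $h^Tu+\varepsilon u_\ell=0$ force $u=0$ unless $\varepsilon=-\sum_\ell h_\ell$, and we avoid this value. The other variables then vanish one after another. Hence $x$ determines all variables, and $y=Mx+q$.

For an interior point, take $u=0$, $z_\ell=\frac12$, and $s_\ell=1$. Then choose, in order, the gates large, the min-gates very negative, and $\xi,\xi'$ large.

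On $\Omega$, every gate satisfies $|\alpha|\le o\le|\alpha|+\sqrt\Delta$. In a chain this gives $a_\ell^2v_{\ell,j}/2\ge a_\ell|v_{\ell,j-1}|-\sqrt\Delta$. Since $a_\ell\le1$, it follows that $a_\ell^2v_{\ell,D}/2\ge a_\ell|u_\ell|-D\sqrt\Delta$. The terms of $N$ involving $\beta$ and $\beta'$ total at least $-\sum_\ell a_\ell^3|u_\ell|-a^2\sqrt\Delta$. Therefore

$$\sqrt\Delta\ \ge\ t_\ell\ \ge\ 2r+8c\sum_ja_j^3|u_j|-11na^2\sqrt\Delta. \tag{7}$$

This bounds $u$, and hence all gates. The remaining variables are bounded by $\min(s_\ell,s_\ell')\le\Delta$, by (5), and by $t_0\le\sqrt\Delta$.

If $\Delta=0$, then (7) makes the homogeneous part vanish, and so $s_\ell=0$. Moreover $\tau=\min(1,V_0(z))\ge0$ and $t_0=0$. Thus $\tau=\xi=\xi'=0$, and $z=z^*$ by (6). Conversely, these values give a solution. ∎

Multiplying $y$ by a common denominator makes the data integral and does not change $p$. We analyze the LCP before this scaling.

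## 4. THE CONDITION NUMBER OF THE NEW CLASS

Suppose, toward a contradiction, that some point of $\Omega^+$ has $\|p\|\le\zeta$. The notation $O^*(\cdot)$ hides a factor polynomial in $n$ alone.

The vector $(g,g)-p$ is orthogonal to every $(X^{-1}d,Y^{-1}Md)$. Hence there are *multipliers* $\chi_i,\upsilon_i$ with

$$x_i\chi_i=g_i\pm\zeta,\qquad y_i\upsilon_i=g_i\pm\zeta,\qquad\sum_i(\chi_i\,dx_i+\upsilon_i\,dy_i)=0. \tag{8}$$

The last identity holds for all variations of the variables. Comparing its coefficients is a form of backpropagation, as in [7].

Until the end of Lemma 3, we divide the homogeneous variables by $\sqrt\mu$ and multiply the multipliers of the homogeneous part by $\sqrt\mu$. A pair in this part then has product $w=1+g_i\le\rho$.

A gate contributes $-\Lambda\,do+\Phi\,d\alpha$ to (8), where $\Lambda=-\chi-\upsilon$ and $\Phi=\upsilon-\chi$. The first two relations in (8) give

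$$w-1+\frac{\Lambda w}{2o}=\pm\zeta,\qquad o\,\Phi=\Lambda\alpha\pm2\zeta. \tag{9}$$

Let $\lambda_\ell$ be the sum of the two multipliers of $(t_\ell,t_\ell)$. Put $\lambda=\sum_{\ell=1}^d\lambda_\ell$ and $\psi^*=5c\lambda$.

**LEMMA 1.** *We have $\frac1{10}\le\lambda\le2n^2$ and $|\lambda_\ell|\le2n^2$. Hence $c/2\le\psi^*\le\kappa/10$.*

*Proof.* From $t_\ell\lambda_\ell=2(t_\ell^2-1)\pm2\zeta$ we get $\lambda_\ell\le2t_\ell\le2n$. The gate $r$ has $\Lambda=2\lambda$, so $r^2-1+\lambda r=\pm\zeta$. If $\lambda<\frac1{10}$, then $r\ge0.9$, and (7) gives $t_\ell\ge1.7$. But then every $\lambda_\ell$ exceeds $1$, a contradiction. The lower bound on $\lambda_\ell$ follows from $\lambda>0$. ∎

Fix a chain and write $v_j=v_{\ell,j}$. Let $a_\ell^3\psi_{j-1}$ be the value of $\Phi$ at the gate $o$ of stage $j$, and put $\psi_D=\psi^*$. The next lemma says that $\psi_0$ acts as a multiplier for the constraint $|u_\ell|\le1$.

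**LEMMA 2.**

*(i) In all cases, $\operatorname{sign}(u_\ell)\psi_0\ge-\kappa\psi^*$.*

*(ii) If $|u_\ell|\le1-\kappa$, then $|\psi_0|\le\kappa\psi^*$.*

*(iii) If $|u_\ell|\ge1+\kappa$, then $\operatorname{sign}(u_\ell)\psi_0\ge\psi^*\min(|u_\ell|,1/a_\ell)$.*

*Proof.* Consider stage $j$, and write $(v,\psi)=(v_{j-1},\psi_{j-1})$ and $(v',\psi')=(v_j,\psi_j)$. By (8), the gates $o$ and $o'$ have $\Lambda=2a_\ell^2\psi'$ and $\Lambda=-2a_\ell^2\psi'$, respectively. Put $w=o^2-a_\ell^2v^2$. Since $\zeta\le a^2a_\ell^3$, (9) gives

$$w-1+a_\ell^2\psi'w/o=\pm\zeta,\qquad o'^2-1-a_\ell^2\psi'o'=\pm\zeta,\qquad o\psi=2v\psi'\pm2a^2. \tag{10}$$

Subtracting the second relation from the first yields

$$v'(o+o')/2+\psi'(w/o+o')=v^2\pm2a^2. \tag{11}$$

By (10), one of $w$ and $o'^2$ is at least $1-\zeta$. Also $w/o\le\sqrt w\le o$. Hence, at every stage,

$$v_j+\vartheta\psi_j\ge-8a^2\quad\text{for some }\vartheta\in(0,2]. \tag{12}$$

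We prove by downward induction on $j\ge1$ that

$$\psi_j\ge-e_j,\qquad v_j\ge-1,\qquad v_j\ge1+\kappa\ \Rightarrow\ \psi_j\ge\psi^*, \tag{13}$$

where $e_D=0$ and $e_{j-1}=100e_j+O(a^2)$. All $e_j$ are $O(100^Da^2)$, which is as small as we need by the choice of $a$. For $j=D$, (13) follows from (12) and Lemma 1.

Assume (13) for $j$. By (10), $w\le1+O(a^2)$ and $o'\ge1-O(a^2)$.

If $|v|\le2$, then $o\le1+O(a^2)$, and (11) gives $\psi'\le6$. By (10) again, $w$, $o$, and $o'$ are all $1+O(a^2)$. Thus

$$v'+2\psi'=v^2+O(a^2),\qquad\psi=2v\psi'+O(a^2). \tag{14}$$

If $|v|\ge1+\kappa$, then $\psi'\ge\psi^*$. Otherwise $w$ and $o'$ would be $1+O(a^2)$, and (11) would give

$$v'\,(1+O(a|v|))\ge v^2-0.3\kappa-2a^2.$$

This implies $v'\ge1+\kappa$, contrary to (13). Since $o\le1.5\max(1,a_\ell|v|)$, the last relation in (10) now gives

$$\operatorname{sign}(v)\psi\ge\psi^*\min(|v|,1/a_\ell). \tag{15}$$

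By (14) and (15), $\psi\ge-4e_j-O(a^2)$ when $v\ge0$, and $\psi\le4e_j+O(a^2)$ when $v\le0$.

Suppose that $j\ge2$ and $v<0$. Then (12) for stage $j-1$ gives $v\ge-8e_j-O(a^2)$. So (14) and $\psi'\le6$ give $\psi\ge-96e_j-O(a^2)$. This proves (13) for $j-1$, together with the sharper bound $v_{j-1}\ge-e_{j-1}$.

At $j=1$ the preceding estimates give (i) and (iii). For (ii), the first relation in (14) gives $|v_j|\le v_{j-1}^2+O(100^Da^2)$ for $1\le j<D$. By induction,

$$|v_j|\le(1-\kappa)^{2^j}+O(2^j100^Da^2)\le1\qquad(j<D).$$

The second relation in (14) then gives $|\psi_0|\le2^D\psi^*|v_{D-1}|+O(2^Da^2)$. This is at most $\kappa\psi^*$ by the choices of $D$ and $a$. ∎

Let $\nu_\ell$ be the multiplier of the form $s_\ell'$. In the present units, switch $\ell$ contributes $\theta_\ell\,du_\ell$ to (8), where $\theta_\ell=G\sqrt\mu\,\nu_\ell$. Put $\theta_\ell=0$ for $\ell\notin I$.

**LEMMA 3.** *Suppose that, for every $\ell\in I$, we have $\sigma_\ell\theta_\ell\le a^6$, and also $|\theta_\ell|\le a^6$ if $|u_\ell|\ge1$. Then $\sigma_\ell u_\ell\ge\frac12$ for every $\ell\in I$.*

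*Proof.* The gate $o_i$ has $\Lambda=c\lambda\beta_i'(a_i')^2$. By (9), its product is $1+O(a^2)$, and

$$a_i'\Phi=c\lambda\beta_i'(a_i')^4\,l_i(u)/o_i+O(a^2(a_i')^4).$$

Take the coefficient of $du_\ell$ in (8) and divide by $c\lambda a_\ell^4$. The errors, including the term $\varepsilon\lambda_\ell$, contribute $O^*(a^2/c)$. Writing $\psi_{\ell,0}$ for the value of $\psi_0$ in chain $\ell$, we obtain

$$\frac{5\psi_{\ell,0}}{\psi^*}+\beta_\ell+\sum_i\beta_i'\frac{\omega_i'}{\omega_\ell}\frac{l_i(u)}{o_i}\,\partial_\ell l_i+\frac{\theta_\ell}{c\lambda a_\ell^4}=\pm\frac\kappa2. \tag{16}$$

Suppose that $U=\|u\|_\infty=|u_\ell|\ge1+\kappa$. We have $|l_i|/o_i\le2\min(U,1/a_i')$. Also, $a_i'\le a_\ell$ whenever $l_i$ involves $u_\ell$, and $t^4\min(U,1/t)$ increases with $t$. Hence the terms with $\beta$ and $\beta'$ in (16) total at most $2\min(U,1/a_\ell)$ in absolute value. The term with $\theta_\ell$ is at most $\kappa$ in absolute value. This contradicts Lemma 2(iii).

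Thus $\|u\|_\infty<1+\kappa$, and every $o_i$ is $1+O(a^2)$. Let $\bar u$ be the nearest point of $[-1,1]^d$. Equation (16) becomes

$$\frac{5\psi_{\ell,0}}{\psi^*}+\frac{\partial_\ell F(\bar u)}{\omega_\ell}+\frac{\theta_\ell}{c\lambda a_\ell^4}=\pm2\kappa. \tag{17}$$

Let $\ell\notin I$. If $|u_\ell|\le1-\kappa$, Lemma 2(ii) gives $|\partial_\ell F(\bar u)|\le7\kappa\omega_\ell$. Otherwise Lemma 2(i) and the normalization of $F$ give

$$-\omega_\ell\le\operatorname{sign}(u_\ell)\,\partial_\ell F(\bar u)\le7\kappa\omega_\ell.$$

In both cases the hypothesis of Proposition 2(c) holds at $\bar u$.

Therefore $\sigma_\ell\partial_\ell F(\bar u)\le-20\kappa$ for $\ell\in I$. By (17), $5\sigma_\ell\psi_{\ell,0}\ge17\kappa\psi^*$. Parts (i) and (ii) of Lemma 2 now force $\sigma_\ell u_\ell>1-\kappa$. ∎

We return to the original units and complete the argument.

**THEOREM 2.** *Fix an integer $b\ge1$. From a verifiable line whose length $T\ge2$ is a power of $2^b$, one can compute in polynomial time an integer LCP with the properties in Proposition 3, whose solution reveals $v_T$, and such that*

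$$\|p\|^2\ge T^{-\frac32(1+7/b)}/\mathrm{poly}$$

*at every point of $\Omega^+$ and for every $\rho\in[2n,n^2]$. In particular, $\gamma$ satisfies the same bound.*

*Proof.* By Proposition 2(a), $\zeta^2=a_{\min}^6/K^4$ has the stated lower bound. It remains to refute $\|p\|\le\zeta$.

*Step 1: the multipliers of the output part.* Let $\lambda_0$ be the sum of the multipliers of $(t_0,t_0)$. Let $g_0$ and $g_\xi$ be the entries of $g$ for $(t_0,t_0)$ and $(\xi,\xi')$. By (8), both $\xi\lambda_0$ and $\xi'\lambda_0$ equal $-g_\xi\pm\zeta$, while $t_0\lambda_0=2g_0\pm2\zeta$. Hence

$$\tau\lambda_0=2(g_0+g_\xi)\pm4\zeta. \tag{18}$$

If $\lambda_0\ge0$, then $\lambda_0\le2t_0/\mu$. If $\lambda_0<0$, then $g_\xi\ge-\zeta$, so $\max(\xi,\xi')\ge\sqrt{\mu/2}$. In either case $\lambda_0=O^*(\mu^{-1/2})$.

A min-gate contributes $f\,d(A-m)+f'\,d(A'-m)$ to (8). Both $f(A-m)$ and $f'(A'-m)$ equal $g_i\pm\zeta$, where $i$ is the index of its pair. Put $\Lambda=f+f'$. By (5),

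$$|g_i|\le|\Lambda|\sqrt{\Delta/K}+\zeta,\qquad f=\frac{\Lambda(A'-m)\pm2\zeta}{(A-m)+(A'-m)}.$$

If $\Lambda=O^*(\mu^{-1/2})$, then $|g_i|\le\frac12$, and the denominator is at least $\sqrt{\mu/K}$. Consequently,

$$g_i=O^*(K^{-1/2}),\qquad f=\vartheta\Lambda+O(K^{-1}\mu^{-1/2})\quad\text{with }\vartheta\in[0,1], \tag{19}$$

and likewise for $f'$.

The min-gate $\tau$ has $\Lambda=\lambda_0$. Let $f_V$ be its coefficient for the argument $V$. The min-gates $m_\ell$ have $\Lambda=12f_V$, and the min-gates $m_C$ have $\Lambda=-12f_V$. So (19) holds for all min-gates. Together they contribute $\Lambda_\ell\,dz_\ell$ to (8), with $\Lambda_\ell=O^*(\mu^{-1/2})$.

Now consider a switch, omitting the index $\ell$ from $z,s,s',\nu$. Let $g_1,g_2$ be the entries of $g$ for its two pairs. The multiplier of $s$ is $-\nu$, so

$$-\nu s=g_1\pm\zeta,\qquad\nu s'=g_2\pm\zeta.$$

Equivalently, $s(z/\mu+\nu)$ and $s'((1-z)/\mu-\nu)$ both equal $1\pm\zeta$. The two factors in parentheses are therefore positive, and they sum to $1/\mu$. Thus $s,s'\ge\mu/2$. The coefficient of $dz$ in (8) gives

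$$\nu\,((1-z)s+zs')=\Lambda_\ell\,z(1-z)\pm2\zeta.$$

Put $S=\max(s,s')$. If $z\ge\frac12$, then $s'\le2zs'$ and $s\le2\rho\mu$. The case $z\le\frac12$ is symmetric. Hence $S\le4\rho((1-z)s+zs')$, and for some $C_\ell\in[1,4\rho]$,

$$\nu S=C_\ell\big(\Lambda_\ell z(1-z)\pm2\zeta\big),\qquad S\ge\max(\mu/2,\ G|u_\ell|),\qquad z(1-z)\le\Delta/S. \tag{20}$$

In particular, $g_1$ and $g_2$ are $O^*(\mu^{-1/2}+\zeta)$.

*Step 2: $\mu=O^*(1)$.* Apply (8) to the variation that scales the homogeneous variables and all $s_\ell$ by a common factor. This gives

$$2\sum_{\text{homogeneous part}}g_i+\sum_{\text{switches}}g_i=\pm2n\zeta.$$

Since all the $g_i$ sum to $\rho-n$, Step 1 shows that

$$g_0+g_\xi=\rho-n+O^*(\mu^{-1/2}+K^{-1/2}).$$

By (5) and $V_0\ge0$, we have $|\tau|\le1+O^*(\sqrt{\mu/K})$. So (18) gives $\rho-n=O^*(\mu^{-1/2}+K^{-1/2})$. As $K$ is large, $\mu=O^*(1)$. By (5) again,

$$V=V_0(z)+O^*(K^{-1/2}),\qquad\tau=\min(1,V_0(z))+O^*(K^{-1/2}). \tag{21}$$

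*Step 3: $\tau>1/(10n)$.* Suppose not. By (6) and (21), $\|z-z^*\|_1\le1/(100n)$.

The forms that are positive at the solution $(x^*,y^*)$ are one of $z_\ell,1-z_\ell$ for each $\ell\in I$, and the form belonging to the larger argument of each min-gate. Each of them currently has at least $1-1/(10n)$ times its value at the solution. Put $k_i=x_i^*/x_i+y_i^*/y_i$. Then $0\le k_i\le1+1/(5n)$, and $k_i\ge1$ for one pair of each switch.

Applying (8) to the variation $(x-x^*,y-y^*)$ gives $\sum_ig_i(2-k_i)=\pm2n\zeta$. But $\rho\ge2n$ implies

$$\sum_ig_i(2-k_i)=\sum_i(g_i+1)(2-k_i)-2n+\sum_ik_i\ge\rho\Big(1-\frac1{5n}\Big)-2n+1\ge\frac35,$$

a contradiction.

*Step 4: the hypotheses of Lemma 3 hold.* By Step 3, $\Delta\ge t_0^2\ge\tau^2$, so $1/\mu=O^*(1)$. Also $\lambda_0\ge0$. Otherwise $g_\xi\ge-\zeta$ and $t_0\ge2\sqrt{\xi\xi'}$ would give $g_0\ge2$, and hence $\lambda_0>0$. By (19), $f_V\ge-O^*(1/K)$.

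If one argument of a min-gate exceeds the other by at least $\frac14$, its coefficient is at most $4(|g_i|+\zeta)=O^*(K^{-1/2})$ in absolute value. There are two cases.

* If $\|z-z^*\|_1\ge\frac14$, then $V\ge2$. So $f_V=O^*(K^{-1/2})$, and (19) gives $\Lambda_\ell=O^*(K^{-1/2})$.
* Otherwise the observation applies to every argument $C(z)-\frac12$ and to the larger of $z_\ell,1-z_\ell$. So $\Lambda_\ell=-12\sigma_\ell f_V+O^*(K^{-1/2})$.

In both cases $\sigma_\ell\Lambda_\ell\le O^*(K^{-1/2})$. By (20),

$$\sigma_\ell\theta_\ell\le O^*(GK^{-1/2})\le a^6.$$

If $|u_\ell|\ge\sqrt\mu$, then $S\ge G\sqrt\mu$, and (20) gives $|\theta_\ell|\le|\nu_\ell|S=O^*(1/G)\le a^6$.

*Step 5: the contradiction.* Lemma 3 gives $\sigma_\ell u_\ell\ge\sqrt\mu/2$ for all $\ell\in I$. If $\sigma_\ell=1$, then $s_\ell'\ge G\sqrt\mu/2$, so $1-z_\ell\le\Delta/s_\ell'=O^*(1/G)$. If $\sigma_\ell=-1$, then $z_\ell=O^*(1/G)$ in the same way. By (6) and (21), $\tau=O^*(1/G+K^{-1/2})$, contrary to Step 3. ∎

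## 5. THE EXPONENT 2/3 IS CONDITIONALLY OPTIMAL

We use two assumptions.

**(A1)** For no $\eta>0$ can a bounded-error randomized algorithm decide satisfiability of every CNF formula $\Psi$ with $k$ variables in time $2^{(1-\eta)k}\,\mathrm{poly}(|\Psi|)$. This follows from randomized SETH.

**(A2)** There exist a perfectly correct indistinguishability obfuscator for circuits and an injective length-doubling pseudorandom generator, both subexponentially secure. That is, for some $c>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^c}$ have distinguishing advantage at most $2^{-\lambda^c}$.

Such a generator yields a subexponentially secure puncturable pseudorandom function [6]. A key punctured at one input evaluates the function at all other inputs, while the value at that input remains pseudorandom. We decrease $c$, if necessary, so that it serves for this function too.

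The hybrid argument below is that of Bitansky, Paneth, and Rosen [5], with the line cut at a satisfying assignment. The use of obfuscation to transfer the fine-grained hardness of satisfiability appears in Ilango and Lombardi [12].

**THEOREM 3.** *Assume (A1) and (A2). Fix $0\le\theta<2/3$ and any choice of $\rho=\rho(n)\in[2n,n^2]$. No randomized algorithm solves every LCP with $\gamma>0$, with probability at least $2/3$, in time $\mathrm{poly}(L)(1+1/\gamma)^\theta$. This remains true for LCPs that have a unique solution and satisfy the boundedness hypothesis of Theorem 1.*

*Proof.* Suppose that such an algorithm exists. Choose $b$ and $\eta>0$ with $\frac32(1+7/b)\theta\le1-\eta$. By Theorem 2, we can find the end of any verifiable line of length $T$, a power of $2^b$, in time $T^{1-\eta}\,\mathrm{poly}$. The LCPs used satisfy the boundedness hypothesis by Proposition 3, because $\phi\le C\rho L$ implies $\Delta\le2^{O(L)}$.

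Let $\Psi$ have $k$ variables, padded so that $b$ divides $k$. Put $T=2^k$, and identify assignments with integers $0\le t<T$. Choose $\lambda$ polynomial in $|\Psi|$ with $\lambda^c\ge|\Psi|^2$. Let $\mathsf G$ be the generator, and sample a puncturable function $\mathsf F:\{0,\dots,T\}\to\{0,1\}^\lambda$.

Consider the following circuit on inputs $(t,v)$ with $0\le t<T$. It rejects unless $\mathsf G(v)=\mathsf G(\mathsf F(t))$. If it does not reject, it outputs $0^\lambda$ when $t$ satisfies $\Psi$, and $\mathsf F(t+1)$ otherwise.

Obfuscate this circuit, padded to the size of the variants below. Use it as both $\mathsf S$ and $\mathsf V$, with $v_0=\mathsf F(0)$. Run the line algorithm for its allotted time, and report "unsatisfiable" exactly when it returns $\mathsf F(T)$.

If $\Psi$ is unsatisfiable, injectivity of $\mathsf G$ makes this a verifiable line ending at $\mathsf F(T)$. The report is then correct with probability at least $2/3$.

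Suppose that $t^*$ satisfies $\Psi$. For $t^*\le i<T$, let $\mathsf C_i$ be the circuit modified to reject whenever $t^*<t\le i$. Thus $\mathsf C_{t^*}$ is the original circuit. If $i+1<T$, then $\mathsf C_i$ uses $\mathsf F(i+1)$ only through the string $\mathsf G(\mathsf F(i+1))$. We make four changes.

1. Hard-wire this string and puncture the key at $i+1$. The function computed is unchanged.
2. Replace $\mathsf F(i+1)$ by a uniform string.
3. Replace the hard-wired string by a uniform one. Except with probability $2^{-\lambda}$, it lies outside the image of $\mathsf G$.
4. Replace the circuit by $\mathsf C_{i+1}$, which now computes the same function.

Each change is indistinguishable after obfuscation, even to an observer given $\mathsf F(0)$ and $\mathsf F(T)$. The last circuit $\mathsf C_{T-1}$ does not use $\mathsf F(T)$. Puncturing at $T$ therefore lets us replace $\mathsf F(T)$ by an independent uniform string.

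The whole experiment has circuit size $2^{O(|\Psi|)}$. Hence the algorithm returns $\mathsf F(T)$ with probability $O(T)(2^{-\lambda^c}+2^{-\lambda})=o(1)$. We have decided satisfiability in time $2^{(1-\eta)k}\,\mathrm{poly}(|\Psi|)$, contradicting (A1). ∎

## 6. CONCLUDING REMARKS

Under (A1) and (A2), Theorems 1 and 3 match in the bit model on the LCPs that satisfy the boundedness hypothesis. The infimum of the achievable exponents of $1/\gamma$ on this class is exactly $2/3$. In this worst-case sense, the Ye–Pardalos condition number measures the difficulty of the problem itself, whatever method is used.

The polynomial factors in both directions are large, and Theorem 1 is not proposed as a practical method. We have not treated $n<\rho<2n$. We also do not claim that the matrices of Section 3 are sufficient or are P matrices, so the best exponent for those classes remains open.
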